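# The Order of the Critical Monotonicity Ratio for a Generalised Projection Scheme in $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounkhel and Bounekhel study a generalised projection scheme for operators that are $J$-strongly monotone with constant $\alpha$ and $J$-Lipschitz with constant $\beta$, under a lower bound on $\alpha/\beta$. For the unconstrained problem in $\ell^p$ and $L^p(0,1)$, $1<p<\infty$, we show that the best possible lower bound is $|1-2/p|$, up to absolute factors. In particular, for every $p\ne2$ we construct such an operator for which the scheme diverges geometrically, for every constant step size, from an open dense set of starting points.

## 1. Introduction

Let $X$ be a real Banach space which is reflexive, smooth, and strictly convex. Write $J$ for its normalised duality mapping and $J^*:=J^{-1}$. Given $T:X\to X^*$ and $C:X\rightrightarrows X$, Bounkhel and Bounekhel [1] consider the problem

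$$\text{Find } \bar x\in C(\bar x)\ \text{ such that }\ -T\bar x\in N^\pi(C(\bar x);\bar x),\tag{NQVP[C,T]}$$

where $N^\pi$ is the $V$-proximal normal cone, which for convex sets is the usual normal cone. Their Algorithm 17 is

$$x_{n+1}=\pi_{C(x_n)}(Jx_n-\rho Tx_n).\tag{1}$$

Here the generalised projection $\pi_S(x^*)$ of Alber [2] minimises $V(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2$ over $x\in S$. The operator is assumed to be $J$-Lipschitz and $J$-strongly monotone: for some $\alpha,\beta>0$ and all $x,y$,

$$\|Tx-Ty\|\le\beta\|Jx-Jy\|,\qquad \langle J^*(Tx-Ty),Jx-Jy\rangle\ge\alpha\|Jx-Jy\|^2.\tag{2}$$

For solvable problems in 2-uniformly smooth spaces, Theorem 20 of [1] gives convergence for suitable $\rho$ if, for some $\xi>0$ and $k\in(0,1)$,

$$\|J\pi_{C(x)}(x^*)-J\pi_{C(y)}(y^*)\|\le\xi\|x^*-y^*\|+k\|Jx-Jy\|,\tag{3}$$

$$\alpha/\beta>\sqrt{1-(1-k)^2/(c\xi^2)}.\tag{4}$$

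The constant $c$ is such that $\|Jx-Jy\|^2\le cV(Jy,x)$ for all $x,y$. That theorem also asks for boundedness of $T$, which cannot hold on all of $X$ together with (2), and for a further condition on the values of $C$. Both serve only to make a solution a fixed point of (1). This is automatic for convex values, so we leave them aside.

We ask how far (4) can be weakened. The following cases locate the question in the literature.

(1) If $X$ is a Hilbert space and $C$ is a fixed closed convex set, small steps give convergence for every $\alpha/\beta>0$ (see [3], and [4] for nonconvex sets). When the set moves, a restriction linking $k$ to $\alpha/\beta$ appears. Nesterov and Scrimali [5] improved that restriction, and Wachsmuth [6] gave sharpness examples, which rely on the motion of the set.

(2) If $C\equiv X$, the problem is $T\bar x=0$ and the scheme becomes

$$Jx_{n+1}=Jx_n-\rho Tx_n.\tag{5}$$

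Then $\xi=1$ and $k$ is arbitrarily small. In $L^p$ with $p\ge2$ the best constant is $c=p-1$ (see [7]), so (4) reads $\alpha/\beta>\sqrt{(p-2)/(p-1)}$. The range $p<2$ is not covered.

(3) If $T$ is bijective, (2) makes $TJ^*$ the inverse of a strongly accretive operator. (This differs from inverse strong accretivity [8], where the duality mapping acts on the difference of the arguments.) The question is therefore related to the inverse generator problem of deLaubenfels [9]. Linear counterexamples to that problem were given by Komatsu [10] in $c_0$, by Gomilko, Zwart, and Tomilov [11] in $\ell^p$, and by Fackler [12] in $L^p$, $p\ne2$. Their inverses are unbounded. No linear bijection $TJ^*$ can serve here, because under (2) its spectrum is a compact subset of the open right half-plane, so that small steps converge.

Define the *critical ratio* $\theta(X)$ as the infimum of the numbers $\theta\ge0$ with the following property: whenever (2) holds with $\alpha/\beta>\theta$, some $\rho>0$ makes (5) converge to a zero of $T$ from every starting point. Our aim is to prove that, with an absolute constant $c_*>0$,

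$$c_*\left|1-\frac2p\right|\le\theta(X)\le2\left|1-\frac2p\right|,\qquad X=\ell^p\text{ or }L^p(0,1),\quad1<p<\infty.\tag{6}$$

Thus, in the unconstrained case, the order $\sqrt{p-2}$ given by [1] near $p=2$ can be improved to $p-2$ and no further. A restriction on the ratio is needed for every $p\ne2$.

The lower bound is the main part of the work. It uses the operator "identity minus shift" of [10, 11] and the oscillating multiplier of [12]. The new step is a nonlinear feedback that turns their transient amplification into exponential growth while preserving strong accretivity.

## 2. Preliminaries

Throughout, $1<p<\infty$, $1/p+1/q=1$, and $\nu:=|1-2/p|=|1-2/q|$. A cone is a set invariant under multiplication by positive scalars. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. In an $L^q$ space we write

$$[z,u]:=\int|z|^{q-2}zu=\|z\|^{q-2}\langle J^*z,u\rangle .$$

**Definition 1.** Let $0<\mu\le1\le\beta$. A positively homogeneous mapping $B$ of an $L^q$ space into itself is a *$(\mu,\beta)$-map* if, for all $v,v'$,

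$$[v-v',Bv-Bv']\ge\mu\|v-v'\|^q,\qquad\beta^{-1}\|v-v'\|\le\|Bv-Bv'\|\le\beta\|v-v'\|.\tag{7}$$

The first inequality is strong accretivity. In finite dimensions such a map is bijective, since its range is closed and, by invariance of domain, open.

**Definition 2.** A bijection $B$ is *$\rho_0$-unstable* if there are a nonempty open cone $\mathcal O$, a continuous function $c:\mathcal O\to(0,\infty)$, and $\gamma>0$ such that the iteration

$$u_{n+1}=u_n-\rho_nB^{-1}u_n\tag{8}$$

satisfies $\|u_n\|\ge c(u_0)\exp(\gamma\sum_{i<n}\rho_i)$ for all $u_0\in\mathcal O$ and all steps $\rho_i\in(0,\rho_0]$.

Both of our constructions use trigonometric polynomials. For $N\ge2$, let $W$ be the real space of functions

$$a(x)=\operatorname{Re}\sum_{k=N+1}^{2N}a_ke^{ikx},\qquad a_k\in\mathbb C.$$

The norms $\|\cdot\|_r$ and the inner product $(\cdot,\cdot)$ refer to normalised measure on the circle $\mathbb T$, so $\|a\|_2^2=\frac12\sum|a_k|^2$. Let $D\in W$ have all coefficients equal to $1$. Put $\omega_k:=k/N\in(1,2]$ and

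$$\Omega:=\frac1N\frac d{dx},\qquad U_t:=e^{t\Omega},\qquad K:=-\Omega^{-1},\qquad F:=e^{NK}.$$

These operators multiply $a_k$ by $i\omega_k$, $e^{i\omega_kt}$, $i/\omega_k$, and $e^{iN^2/k}$, respectively. In particular, $\Omega$ and $K$ are skew-symmetric, and $U_t$ is translation by $t/N$. Finally, set $m(t):=\min\{1,\operatorname{dist}(t,2\pi N\mathbb Z)\}$.

We quote van der Corput's estimate from [13, Theorem 5.9].

**Theorem 3.** *Let $\phi$ be a real $C^2$ function on $[N,2N]$ with $0<\lambda\le|\phi''|\le8\lambda$. Then*
$$\Big|\sum_{N<k\le2N}e^{2\pi i\phi(k)}\Big|\lesssim N\lambda^{1/2}+\lambda^{-1/2}.$$

The Riesz–Thorin theorem and Bernstein's inequality, used next, can be found in [14]. Part (a) below is a periodic form of the estimate in [12].

**Lemma 4.** *Let $h\in W$, $t\in\mathbb R$, $1\le r\le\infty$, and $1/r+1/r'=1$.*

*(a) We have $\|F^{\pm1}D\|_\infty\lesssim\sqrt N$. If $r\ge2$, then $\|F^{\pm1}h\|_r\le(c_1\sqrt N)^{1-2/r}\|h\|_{r'}$, with $c_1$ absolute.*

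*(b) We have $\|D\|_r\lesssim N^{1-1/r}\log N$ and $\int|D|^{3/2}\lesssim\sqrt N$.*

*(c) We have $\|U_th-h\|_r\le2m(t)\|h\|_r$ and $\frac1N\sum_k|e^{i\omega_kt}-1|^2\gtrsim m(t)^2$.*

*Proof.* Theorem 3 with $\lambda=1/(8\pi N)$ gives $|\sum_ke^{i(kx\pm N^2/k)}|\lesssim\sqrt N$. Extend $F^{\pm1}$ by zero on the remaining frequencies. It is then convolution with $2F^{\pm1}D$, and it is a contraction on $L^2$. The Riesz–Thorin theorem gives (a).

Part (b) follows from $|D(x)|\le\min\{N,\pi/|x|\}$ on $[-\pi,\pi]$.

The first inequality in (c) follows from Bernstein's inequality $\|\Omega h\|_r\le2\|h\|_r$ and the triangle inequality. The second holds term by term when $|t|\le1$. For $1\le t\le\pi N$, its left side is at least
$$2-\frac{2|\sin(t/2)|}{N\sin(t/2N)}.$$
The denominator is at least $2\sin(t/4)$ if $t\le2\pi$, and at least $2$ otherwise. Hence the expression is at least $2-2\cos(1/4)$. Evenness and periodicity cover the other values of $t$. □

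We also use the following fact, valid in any normed space:

$$\|y-ry'\|\ge\tfrac12\|y-y'\|\qquad\text{if }\|y\|=\|y'\|,\ r\ge0.\tag{9}$$

Indeed, $\|ry'-y'\|=\big|\|ry'\|-\|y\|\big|\le\|y-ry'\|$.

## 3. Main Results

The next two theorems together give (6).

**Theorem 5.** *Let $X$ be an $L^p$ space, and let $T$ satisfy (2) with $\alpha/\beta>2\nu$. Then $T$ has a unique zero. For all sufficiently small $\rho>0$, the sequence (5) converges to it from every starting point.*

**Theorem 6.** *There are absolute constants $c_*>0$ and $d\in\mathbb N$ with the following property. Let $p\neq2$, and let $X$ be $\ell^p_d$, $\ell^p$, or $L^p(0,1)$. Then there exist a positively homogeneous bijection $T:X\to X^*$ satisfying (2) with $\alpha/\beta\ge c_*\nu$, numbers $\rho_0,\gamma>0$, and a nonempty open cone $\mathcal O\subset X$ such that, for every $x_0\in\mathcal O$:*

*(1) for every $\rho>0$, the sequence (5) satisfies $\liminf_n\|x_n\|^{1/n}>1$;*

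*(2) there is $c(x_0)>0$ such that (5), run with any variable steps $\rho_n\in(0,\rho_0]$, satisfies $\|x_n\|\ge c(x_0)\exp(\gamma\sum_{i<n}\rho_i)$.*

*If $X$ is $\ell^p$ or $L^p(0,1)$, then $\mathcal O$ is dense.*

The failure persists on a bounded convex constraint set, on which $T$ is bounded.

**Corollary 7.** *In the setting of Theorem 6, let $C(x)$ be the closed unit ball for all $x$. Then (3) holds with $\xi=2$ and every $k$, and $0$ is the only solution of (NQVP[C,T]). Yet for every $x_0\in\mathcal O$ in the ball and every $\rho>0$, the sequence (1) has $\|x_n\|=1$ infinitely often.*

*Proof.* Here $J\pi_C(x^*)=x^*/\max\{1,\|x^*\|\}$, which is 2-Lipschitz. Since $T0=0$, the origin is a solution. Any solution satisfies $Tx=-tJx$ with $t\ge0$, and (2) then gives $\alpha\|x\|^2\le-t\|x\|^2$, so $x=0$.

By homogeneity, the iterates (1) are positive multiples of the iterates (5). If $\|x_n\|<1$ for all large $n$, the multiple would eventually be constant, contradicting Theorem 6(1). □

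We also obtain a nonlinear, finite-dimensional counterpart of the examples in [11, 12].

**Corollary 8.** *For every $q\in(1,\infty)\setminus\{2\}$ there is a bi-Lipschitz, strongly accretive bijection $B$ of $\ell^q_d$ such that the solutions of $u'=-B^{-1}u$ starting in some nonempty open cone grow exponentially.*

*Proof.* Take $B=JT^{-1}$, which is bi-Lipschitz and strongly accretive by (2). Let the step tend to zero in Theorem 6(2), using the convergence of Euler's method for Lipschitz vector fields. □

The following proposition reduces Theorem 6 to the construction of two finite-dimensional maps, one for small steps and one for large steps.

**Proposition 9.** *Let $B_1,B_2$ be $(\mu,\beta)$-maps on $L^q$ spaces whose dimensions add up to at most $d$. Assume that*

*(1) $B_1$ is $\rho_0$-unstable;*

*(2) $B_2$ is linear and has an eigenvalue $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda\le\rho_0/2$.*

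*Then the conclusions of Theorem 6 hold for this $p$, with ratio $\alpha/\beta=\mu/\beta^3$.*

*Proof.* Choose a nonzero real-linear, complex-valued functional $\varphi$ with $\varphi B_2=\lambda\varphi$. A step of (8) for $B_2$ multiplies $\varphi(u)$ by $1-\rho/\lambda$, whose modulus exceeds $1$ when $\rho>\rho_0$.

The inequalities (7) are preserved by $\ell^q$-sums. Hence $B:=B_1\oplus B_2\oplus I$ is a bijective $(\mu,\beta)$-map on a space isometric to $\ell^q_d$. Let $\mathcal O'$ consist of the points whose first component lies in the cone of $B_1$ and whose second component has $\varphi\ne0$. On this nonempty open cone, (8) has both growth properties of Theorem 6.

In $\ell^q\cong\ell^q(\ell^q_d)$ and $L^q(0,1)\cong L^q((0,1);\ell^q_d)$, let $B$ act pointwise. It remains a bijective $(\mu,\beta)$-map. Both growth properties hold whenever $u_0$ takes values in $\mathcal O'$ on a set of positive measure. These $u_0$ form a cone. Its complement is closed, since convergent sequences have almost everywhere convergent subsequences. The cone is dense, since we may replace any function by a small vector of $\mathcal O'$ at a remote coordinate or on a set of small measure.

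Finally put $T:=B^{-1}J$. By (7), it satisfies (2) with $\alpha=\mu/\beta^2$. The mapping $J$ is a homogeneous, norm-preserving homeomorphism, and $u_n=Jx_n$ turns (5) into (8). □

## 4. Convergence Analysis

### 4.1. Case 1: The Ratio Exceeds $2\nu$

*Proof of Theorem 5.* Since $\nu<1$, we have $\sinh(\nu y)\le\nu\sinh y$ for $y\ge0$. Taking $s=e^x$, $t=e^{-x}$ and using homogeneity, we get
$$|s^{q-1}t-st^{q-1}|\le\nu|s^q-t^q|\le\nu(s^q+t^q),\qquad s,t\ge0.$$
Integrating this for unit vectors and rescaling gives
$$|\langle J^*h,z\rangle-\langle J^*z,h\rangle|\le2\nu\|h\|\|z\|,\qquad h,z\in L^q.$$

Put $A:=TJ^*$, $h:=u-u'$, and $z:=Au-Au'$. By (2), $\|z\|\le\beta\|h\|$ and $\langle J^*h,z\rangle\ge(\alpha-2\nu\beta)\|h\|^2$. The norm of $L^q$ is uniformly Fréchet differentiable on the unit sphere. Therefore
$$\|h-\rho z\|\le\big(1-\rho(\alpha-2\nu\beta)+o(\rho)\big)\|h\|$$
uniformly in $u,u'$. Thus $I-\rho A$ is a strict contraction for small $\rho$. Banach's fixed point theorem and the continuity of $J^*$ finish the proof. □

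### 4.2. Case 2: The Ratio Is Small and $p$ Is Close to 2

To first order in $q-2$, the $L^q$ norm differs from the $L^2$ norm by an entropy term. We use that term to compensate for a destabilising potential. For $h\in W$ with $\|h\|_2=1$, put $\operatorname{Ent}(h):=\int h^2\log h^2$.

**Lemma 10.** *For some $N$ there is a function $\Phi:W\to\mathbb R$ which is positively homogeneous of degree 2, invariant under all $U_t$, and smooth with $\nabla\Phi\ne0$ on $W\setminus\{0\}$, such that $\Phi(D)>0$ and*

$$\Phi''(a)(h,h)<\frac{\operatorname{Ent}(h)-\operatorname{Ent}(F^{\pm1}h)}{4N}\qquad\text{whenever }\|a\|_2=\|h\|_2=1.\tag{10}$$

*Proof.* For a unit vector $h$, the derivative of $\log\|h\|_r$ at $r=2$ is $\operatorname{Ent}(h)/4$. The second inequality of Lemma 4(a) is an equality at $r=2$. Differentiating it there, as in Hirschman [15], gives

$$\operatorname{Ent}(h)+\operatorname{Ent}(F^{\pm1}h)\le\log(c_1^2N).\tag{11}$$

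Let $\psi(t,s):=t^2\log(1+t^2/s^2)$ and $\Psi(a):=\int\psi(a(x),\|a\|_2)$, with $\Psi(0):=0$. At $s=1$, direct differentiation gives
$$\psi_{tt}\le2\log(1+t^2)+6,\qquad|\psi_{ts}|\le4|t|,\qquad\psi_{ss}\le6t^2,\qquad\psi_s\le0.$$
Hence, for unit vectors $a,h$,

$$\begin{aligned}\Psi''(a)(h,h)&=\int\Big(\psi_{tt}h^2+2(a,h)\psi_{ts}h+(a,h)^2\psi_{ss}+\big(1-(a,h)^2\big)\psi_s\Big)\\&\le2\int h^2\log(1+a^2)+20\ \le\ 2\operatorname{Ent}(h)+22.\end{aligned}\tag{12}$$

The last step uses Jensen's inequality in the form $\int h^2\log\frac{1+a^2}{h^2}\le\log2$.

For $h=D/\|D\|_2$, Jensen's inequality and Lemma 4(b) give
$$\Psi(h)\ge\operatorname{Ent}(h)\ge-4\log\int|h|^{3/2}\ge\log N-c_2,$$
with $c_2$ absolute. For large $N$, Sard's theorem provides a regular value $\tau$ of the restriction of $\Psi$ to the unit sphere such that
$$\tfrac12\log(c_1^2N)+11<\tau<\log N-c_2.$$

Set $\Phi(a):=(\Psi(a)-\tau\|a\|_2^2)/(4N)$. Then $\Phi(D)>0$, and (10) follows from (11) and (12). By Euler's identity, a unit vector with $\nabla\Phi=0$ would be a critical point of that restriction with value $\tau$, which is excluded. □

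The next lemma produces a strongly accretive map on the whole space from an inequality on a subspace.

**Lemma 11.** *Let $S$ be a finite set with the uniform probability, and let $P$ be the orthogonal projection onto a subspace $Z\subset L^2(S)$. Let $K$ be an invertible skew-symmetric operator on $Z$. Let $\Phi:Z\to\mathbb R$ be positively homogeneous of degree 2 and smooth away from $0$. Assume that, for some $\sigma\in\{-1,1\}$,*

$$\Phi''(a)(h,h)<\sigma\int_S(Kh)\,h\log|h|\qquad\text{for all unit vectors }a,h\in Z.\tag{13}$$

*Then there are $\mu_0,\beta>0$ such that, for all small $\varepsilon>0$,*
$$Bv:=KPv-\varepsilon\nabla\Phi(Pv)+v-Pv$$
*is a $(\mu_0\varepsilon,\beta)$-map on $L^q(S)$, where $q=2+\sigma\varepsilon$.*

*Proof.* The gradient $\nabla\Phi$ is Lipschitz. So $B$ is a small Lipschitz perturbation of a fixed invertible linear map, which gives $\beta$.

Let $z=v-v'$ and $h=Pz$. By homogeneity we may assume $\|z\|_2=1$. Put $Q(h):=\max_{\|a\|_2=1}\Phi''(a)(h,h)$. Integration along a segment gives $(\nabla\Phi(Pv)-\nabla\Phi(Pv'),h)\le Q(h)$. Also,
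$$|z|^{q-2}z=z+\sigma\varepsilon z\log|z|+O(\varepsilon^2)$$
uniformly on the unit sphere. Consequently,
$$[z,Bv-Bv']\ge\|z-h\|_2^2+\varepsilon\Big(\sigma\int_S(Kh+z-h)z\log|z|-Q(h)\Big)-O(\varepsilon^2).$$

The coefficient of $\varepsilon$ is continuous in $z$, and by (13) it is positive on the unit sphere of $Z$. It therefore has a positive lower bound on a neighbourhood of that compact set. Outside this neighbourhood, $\|z-h\|_2^2$ has a positive lower bound. The norms involved are uniformly equivalent, so (7) follows for small $\varepsilon$. □

**Proposition 12.** *There are absolute positive constants $\varepsilon_0,\mu_0,\beta,d$ such that the hypotheses of Proposition 9 can be met with $\mu=\mu_0|q-2|$ whenever $0<|q-2|\le\varepsilon_0$.*

*Proof.* Write $q=2+\sigma\varepsilon$ with $\sigma=\pm1$, and fix $N$ and $\Phi$ from Lemma 10. For $h\in W$ put $h_s:=e^{-\sigma sK}h$. If $\|h\|_2=1$, then
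$$\frac d{ds}\operatorname{Ent}(h_s)=-4\sigma\int_{\mathbb T}(Kh)_s\,h_s\log|h_s|,$$
and hence

$$\frac\sigma N\int_0^N\!\!\int_{\mathbb T}(Kh)_s\,h_s\log|h_s|\,ds=\frac{\operatorname{Ent}(h)-\operatorname{Ent}(F^{-\sigma}h)}{4N}.\tag{14}$$

Sample the function $(s,x)\mapsto h_s(x)$ on the grid $S=\{(jN/M,2\pi l/M):0\le j,l<M\}$. For $M>4N$, this identifies $(W,\|\cdot\|_2)$ isometrically with a subspace $Z$ of $L^2(S)$. The right side of (13) is a Riemann sum for the left side of (14), and it converges uniformly in $h$ as $M\to\infty$. By (10) and compactness, (13) holds for some fixed $M$. Let $B_1$ be the map given by Lemma 11.

Consider one step $u^+=u-\rho v$, where $u=B_1v$. Put $a:=K^{-1}Pu=-\Omega Pu$ and $b:=Pv$. Then
$$a=b+\varepsilon\Omega\nabla\Phi(b),\qquad a^+=a+\rho\Omega b.$$
In particular, $b=a-\varepsilon\Omega\nabla\Phi(a)+O(\varepsilon^2\|a\|_2)$. Invariance under $U_t$ gives $(\nabla\Phi(a),\Omega a)=0$. Since $\Omega$ is skew-symmetric and $\nabla\Phi$ is Lipschitz,
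$$\Phi(a^+)=\Phi(a)+\rho\varepsilon\|\Omega\nabla\Phi(a)\|_2^2+O\big((\rho\varepsilon^2+\rho^2)\|a\|_2^2\big).$$

All constants here are absolute, because $N$, $M$, and $\Phi$ are fixed. By compactness, $\|\Omega\nabla\Phi(a)\|_2\gtrsim\|a\|_2$. Hence there is an absolute $\eta>0$ such that, for small $\varepsilon$ and $\rho\le\rho_0:=2\eta\varepsilon$,
$$\Phi(a^+)-\Phi(a)\gtrsim\rho\varepsilon\|a\|_2^2\gtrsim\rho\varepsilon|\Phi(a)|.$$
Since $|\Phi(a)|\lesssim\|u\|^2$, the map $B_1$ is $\rho_0$-unstable on the nonempty open cone $\{u:\Phi(a)>0\}$.

To obtain $B_2$, apply Lemma 11 to the span of $\cos x$ and $\sin x$, sampled at equally spaced points, with $d/dx$ in place of $K$ and $-\frac\eta2\|a\|_2^2$ in place of $\Phi$. We have $\int_{\mathbb T}h'h\log|h|=0$, so (13) holds for a fixed, sufficiently fine sampling. The resulting map is linear and has the eigenvalue $\eta\varepsilon+i$, whose real part is $\rho_0/2$. □

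### 4.3. Case 3: The Ratio Is Small and $p$ Is Bounded Away from 2

Here we build a feedback loop. A weakly damped oscillator sends a wave through a chain of difference operators. The chain approximately applies $F$ to the wave, which greatly increases its $L^q$ norm. The output then drives the oscillator. The following lemma supplies the two couplings, using a local version of McShane's extension formula [16].

**Lemma 13.** *Let $E,E'$ be normed spaces, and let $f:\mathbb R\to E$ and $g:\mathbb R\to E'$ be $2\pi N$-periodic, 1-Lipschitz curves in the unit balls. Assume that, for some $\kappa\in(0,1]$,*
$$\|f(t)-rf(s)\|\ge\kappa\,m(t-s)\qquad(s,t\in\mathbb R,\ r\ge0).$$
*Then there is a positively homogeneous map $G:E\to\{rg(t):r\ge0,\ t\in\mathbb R\}$ such that $G(f(t))=g(t)$ for all $t$ and $\operatorname{Lip}G\lesssim\kappa^{-3}$.*

*Proof.* Taking $r=0$ gives $\|f\|\ge\kappa$. Put $\hat f:=f/\|f\|$ and $\hat g:=g/\|f\|$. Then $\|\hat f(t)-\hat f(s)\|\ge\kappa m(t-s)$, $\|\hat g\|\le1/\kappa$, and $\operatorname{Lip}\hat g\le2/\kappa^2$.

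Let $\Delta(y):=\operatorname{dist}(y,\hat f(\mathbb R))$. If $\Delta(y)<\kappa/20$, choose $t_0$ with $\|y-\hat f(t_0)\|<\kappa/20$ and set
$$\phi(y):=\min_{|t-t_0|\le1}\Big(t+\frac2\kappa\|y-\hat f(t)\|\Big).$$
The expression being minimised is below $t_0+1/10$ at $t_0$, and is at least $t_0+|t-t_0|-1/10$ at $t$. So every minimiser lies within $1/5$ of $t_0$. Two admissible choices of $t_0$ differ by less than $1/10$ modulo $2\pi N$. It follows that $\phi$ is well defined modulo $2\pi N$ and is locally $(2/\kappa)$-Lipschitz. Moreover, $\phi(\hat f(t))=t$.

Put $G_0(y):=(1-40\Delta(y)/\kappa)_+\,\hat g(\phi(y))$, extended by zero. This map is bounded by $1/\kappa$. It is locally, and hence globally, $44\kappa^{-3}$-Lipschitz. Take $G(y):=\|y\|G_0(y/\|y\|)$ and $G(0):=0$. □

**Proposition 14.** *For every $\nu_0>0$ there are $\mu,\beta,d$, depending only on $\nu_0$, such that the hypotheses of Proposition 9 can be met whenever $\nu\ge\nu_0$.*

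*Proof.* The parameters $N,L,M,\delta,R$ below are chosen in that order, independently of $q$.

*Step 1: The wave.* Let $F_0:=I$ if $q<2$ and $F_0:=F^{-1}$ if $q>2$. Put
$$w:=F_0D,\qquad f:=\big(I-\tfrac NLK\big)^{-L}w.$$
As $L\to\infty$, $f$ tends to $Fw$, whose coefficients have modulus $1$. Choose $L\ge2$ so that the coefficients of $f-Fw$ have modulus at most $1/(2N)$. Then $\|f-Fw\|_\infty\le1/2$, and all coefficients of $f$ have modulus at least $1/2$.

The pair $(w,Fw)$ is $(D,FD)$ if $q<2$, and $(F^{-1}D,D)$ if $q>2$. In both cases Lemma 4(a),(b) gives
$$\|w\|_q\|f\|_p\lesssim N^{1-\nu/2}\log N,\qquad\|f\|_q\|f\|_p\lesssim N\log^2N.$$
Since $\|f\|_p\|f\|_q\ge\|f\|_2^2\ge N/8$, we obtain

$$\|w\|_q/\|f\|_q\lesssim N^{-\nu/2}\log N.\tag{15}$$

When $m(t)>0$, Hölder's inequality and Lemma 4(c) also give

$$\|U_tf-f\|_q\ge\frac{\|U_tf-f\|_2^2}{\|U_tf-f\|_p}\gtrsim\frac{Nm(t)}{\|f\|_p}\gtrsim\frac{m(t)\|f\|_q}{\log^2N}.\tag{16}$$

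*Step 2: The couplings.* Let $E$ be the $L^q$ space of $M$ equally spaced points of $\mathbb T$, with the uniform probability. We regard $W$ as a subspace of $E$ by sampling. Take $M$ so large that $(2\pi/M)\|a'\|_\infty\le\frac12\|a\|_1$ on $W$. Then $\frac12\|a\|_q\le\|a\|_E\le2\|a\|_q$ on $W$, for every $q$.

Let $W_*$ denote $W$ with the norm $\|a\|_*:=(\frac1N\sum|a_k|^q)^{1/q}$. Since $|e^{i\omega_kt}-1|\le2m(t)$, Lemma 4(c) yields

$$\|U_t\Omega D-\Omega D\|_*\ge\frac1N\sum_k|e^{i\omega_kt}-1|\gtrsim m(t).\tag{17}$$

Put $\Sigma:=\{rU_tD:r\ge0,\ t\in\mathbb R\}$. We apply Lemma 13 twice.

- For the curves $-\Omega U_tD/4$ in $W_*$ and $U_tw/(4\|w\|_q)$ in $E$, (9) and (17) allow $\kappa\gtrsim1$.
- For the curves $U_tf/(4\|f\|_q)$ in $E$ and $U_tD/2$ in $W_*$, (9) in $L^q(\mathbb T)$ and (16) allow $\kappa\gtrsim\log^{-2}N$.

After rescaling, we get positively homogeneous maps $H:W_*\to E$ and $G:E\to\Sigma\subset W_*$ with

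$$H(-\Omega U_tD)=U_tw,\qquad G(U_tf)=2U_tD.\tag{18}$$

Here $\operatorname{Lip}H\le\lambda_H$, where $\lambda_H$ is an absolute multiple of $\|w\|_q$, and $\operatorname{Lip}G\lesssim\log^6N/\|f\|_q$. By (15), we can fix $N=N(\nu_0)$ so that
$$\operatorname{Lip}G\le\lambda_G:=1/(24\lambda_H).$$
Since $1/2\le\|w\|_q\le N$, the numbers $\lambda_H$ and $\lambda_G$ have positive upper and lower bounds independent of $q$.

*Step 3: The oscillator.* Let $0<\delta<1$, let $R\ge3$ be an integer, and put $\zeta:=e^{2\pi i/R}$. Let $E_0$ be the $L^q$ space of $\{N+1,\dots,2N\}\times\mathbb Z_R$, with the uniform probability. Define $\iota:W_*\to E_0$ and $\Pi:E_0\to W_*$ by
$$(\iota a)(k,l):=\operatorname{Re}(a_k\zeta^l),\qquad(\Pi v)_k:=\frac2R\sum_lv(k,l)\zeta^{-l}.$$
Then $\Pi\iota=I$, $\|\iota\|\le1$, and $\|\Pi\|\le2$.

The number $(\delta-i\omega_k)^{-1}$ has positive imaginary part, and its real part is at least $\delta/5$. The argument of $1-\zeta^{-1}$ tends to $\pi/2$ as $R\to\infty$. Hence, for $R$ large in terms of $\delta$, we can write
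$$(\delta-i\omega_k)^{-1}=s_k+t_k(1-\zeta^{-1}),\qquad s_k\ge\delta/6,\quad t_k>0.$$
Define
$$(B_0v)(k,l):=s_kv(k,l)+t_k\big(v(k,l)-v(k,l-1)\big).$$
Then $\Pi B_0=(\delta-\Omega)^{-1}\Pi$, and Hölder's inequality gives $[v,B_0v]\ge\frac\delta6\|v\|^q$.

*Step 4: The map and its accretivity.* On $E_0\times E^L$ define $B_1(v_0,\dots,v_L):=(u_0,\dots,u_L)$ by

$$\begin{aligned}u_0&=B_0v_0+\delta\,\iota(\delta-\Omega)^{-1}G(v_L),\\u_1&=\tfrac LN\big(v_1-H(\Pi v_0)\big),\\u_j&=\tfrac LN(v_j-v_{j-1}),\qquad2\le j\le L.\end{aligned}\tag{19}$$

Take two points with images $u,u'$, and let $z$ be their difference. The operator $(\delta-\Omega)^{-1}$ is a contraction on $W_*$. Thus, with indices modulo $L+1$,
$$[z_j,u_j-u_j']\ge\mu_j\|z_j\|^{q-1}\big(\|z_j\|-\lambda_j\|z_{j-1}\|\big).$$
Here $\mu_0=\delta/6$ and $\mu_j=L/N$ for $j\ge1$, while $\lambda_0=6\lambda_G$, $\lambda_1=2\lambda_H$, and $\lambda_j=1$ for $j\ge2$.

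The product of the $\lambda_j$ is $1/2$. So, with $\chi:=2^{-1/(L+1)}$, there are $r_j>0$ satisfying $r_0=1$ and $\lambda_jr_{j-1}=\chi r_j$ for all $j$. Equip $E_0\times E^L$ with the norm
$$\|z\|^q:=\sum_j\mu_j^{-1}r_j^{-q}\|z_j\|^q,$$
which makes it a finite-dimensional $L^q$ space. Writing $Z_j:=\|z_j\|/r_j$, we get from Hölder's inequality
$$[z,u-u']\ge\sum_jZ_j^{q-1}(Z_j-\chi Z_{j-1})\ge(1-\chi)\sum_jZ_j^q\ge(1-\chi)\big(\min_j\mu_j\big)\|z\|^q.$$

This is the first inequality in (7), and it implies a lower Lipschitz bound. An upper Lipschitz bound follows from (19). The factors $\mu_j^{-1/q}r_j^{-1}$ have positive upper and lower bounds independent of $q$. Hence, once $\delta$ and $R$ are fixed, $B_1$ is a $(\mu,\beta)$-map with constants independent of $q$.

*Step 5: An invariant expanding cone.* In this step $|\cdot|$ denotes the $L^2$ norms on $W$ and $E^L$. The constants $c_3,c_4$ and those in $O(\cdot)$ depend only on $N,L,M$. In particular, they do not depend on $q$, $\delta$, $R$, or $\rho$.

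Given $u$, let $v_0,\dots,v_L$ be determined by (19), and put
$$a:=\Pi u_0,\quad b:=\Pi v_0,\quad g:=G(v_L),\quad y:=(u_1,\dots,u_L),\quad v:=(v_1,\dots,v_L).$$
Let $\Gamma v:=\frac LN(v_1,v_2-v_1,\dots,v_L-v_{L-1})$. Then (19) gives

$$b=(\delta-\Omega)a-\delta g,\qquad y=\Gamma v-\tfrac LN(H(b),0,\dots,0).\tag{20}$$

One step of (8) reads

$$a^+=a-\rho b=a+\rho\Omega a+\rho\delta(g-a),\qquad y^+=y-\rho v.\tag{21}$$

Define the linear map $\Lambda:W\to E^L$ by $(\Lambda a)_j:=(I-\frac NLK)^{-j}F_0a$. For $s\in\Sigma$, (18) gives $H(-\Omega s)=F_0s$, and hence

$$\Lambda Ks=\Gamma\Lambda s-\tfrac LN(H(-\Omega s),0,\dots,0),\qquad G\big((\Lambda s)_L\big)=2s.\tag{22}$$

Put $e:=y-\Lambda Ka$. Suppose that $|a|=1$, $|e|\le1$, and $|a-s|<\delta$ for some $s\in\Sigma$. By (20), $|v|=O(1+|b|)$ and $|b|=O(1+\delta|v|)$. For small $\delta$ both are therefore $O(1)$, and $b=-\Omega s+O(\delta)$. In particular, $Kb=s+O(\delta)$. Comparing (20) with (22), we find

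$$v=\Lambda s+\Gamma^{-1}e+O(\delta).\tag{23}$$

It follows that
$$e^+=e-\rho(v-\Lambda Kb)=e-\rho\Gamma^{-1}e+O(\rho\delta).$$
The symmetric part of $\Gamma$ is positive definite, and hence so is that of $\Gamma^{-1}$. Thus there are $c_3,c_4>0$ such that, for small $\rho$,

$$|e^+|\le(1-c_3\rho)|e|+c_3c_4\rho\delta.\tag{24}$$

Assume $c_4\delta\le1$, and define
$$\mathcal O:=\{u:\ \operatorname{dist}(a,\Sigma)<\delta|a|,\ \ |e|<c_4\delta|a|\}.$$
This is a nonempty open cone, because $u\mapsto(a,e)$ is a linear surjection. Take $u\in\mathcal O$, normalised so that $|a|=1$, and choose $s$ as above. By (24), $|e^+|<c_4\delta$. By (22) and (23), $g=2s+O(\delta)$. So, for small $\delta$, (21) gives

$$|a^+|\ge(a^+,a)=1+\rho\delta\big((g,a)-1\big)\ge1+\rho\delta/2.\tag{25}$$

It remains to estimate $\operatorname{dist}(a^+,\Sigma)$. Both $s$ and $g$ lie in $\Sigma$, say $s=rU_tD$ and $g=r'U_{t'}D$, where $r$ and $r'$ are bounded above and away from zero. By (9), Lemma 4(c), and $g=2s+O(\delta)$, we may take $|t-t'|=O(\delta)$.

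Expand $U_tD$ and $U_{t'}D$ around the mean $\bar t$ of $t$ and $t'$ with weights $(1-\rho\delta)r$ and $\rho\delta r'$. The first-order terms cancel, and so
$$\operatorname{dist}\big((1-\rho\delta)s+\rho\delta g,\Sigma\big)=O\big(|t-\bar t|^2+\rho\delta|t'-\bar t|^2\big)=O(\rho\delta^3).$$
By (21),
$$a^+=U_\rho\big((1-\rho\delta)a+\rho\delta g\big)+O(\rho^2).$$
Since $U_\rho$ is an isometry preserving $\Sigma$, we conclude that
$$\operatorname{dist}(a^+,\Sigma)\le(1-\rho\delta)\delta+O(\rho\delta^3+\rho^2).$$

Now fix $\delta$ sufficiently small and put $\rho_0:=\delta^3$. For $0<\rho\le\rho_0$, the last bound is less than $\delta$. As $|a^+|\ge1$, we have $u^+\in\mathcal O$. By homogeneity and (25), every step multiplies $|a|$ by at least $1+\rho\delta/2$. Hence $B_1$ is $\rho_0$-unstable.

For $B_2$ take multiplication by $\rho_0/2$ on $\mathbb R$, and adjust $\mu$ and $\beta$ accordingly. □

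*Proof of Theorem 6.* If $0<|q-2|\le\varepsilon_0$, Propositions 9 and 12 give an operator with $\alpha/\beta\gtrsim|q-2|\ge\nu$. Otherwise $\nu\ge\varepsilon_0/(2+\varepsilon_0)$, and Propositions 9 and 14 give an operator with $\alpha/\beta\gtrsim1\ge\nu$. Take for $d$ the larger of the two dimension bounds. □

**Remark 15.** The obstruction concerns the scheme (5) and does not prevent solving the equation by other means. Let $X$ be an $L^p$ space with $p\ge2$, let $T$ satisfy (2), and let $T\bar x=0$. Consider the iteration $x_{n+1}=x_n-\rho J^*Tx_n$. The inequality $\|x-z\|^2\le\|x\|^2-2\langle Jx,z\rangle+(p-1)\|z\|^2$ from [7] gives
$$V(J\bar x,x_{n+1})\le V(J\bar x,x_n)-\rho\big(2\alpha-(p-1)\rho\beta^2\big)\|Jx_n-J\bar x\|^2.$$
Hence $x_n\to\bar x$ whenever $0<\rho<2\alpha/((p-1)\beta^2)$, for every value of $\alpha/\beta$.

We have not optimised $c_*$ or $d$, and we do not determine the exact value of $\theta(X)$ for $p\ne2$.
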